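\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbb S^{d-1}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\id}{\mathrm{Id}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Private Sliced Wasserstein Flow Can Repel Its Target\\ and Simulate Any Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The differentially private sliced Wasserstein flow moves particles along one-dimensional transport maps between Gaussian-smoothed projections of the particles and of the data. We ask whether the data are a stable equilibrium of this flow. On the line they are. In every higher dimension they need not be: the uniform law on the unit sphere is unstable for every small positive smoothing level, and unstable targets are dense at every smoothing level. For a large sample from such a target, almost no initialization of the diffusion-free flow converges to the data. The instability on the sphere comes from the complex zeros of the smoothed projected density. We then show that the flow is universal. For a suitable dataset, the particles follow any prescribed differential equation to any accuracy. They can therefore oscillate forever or move chaotically, and the flow is not the gradient flow of any functional. Both effects are due to a convolution missing from the drift, which can be restored at no cost in privacy.
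\end{abstract}

\section{Introduction}

Generative models trained on sensitive records can reveal those records. Differential privacy limits this risk by injecting noise \citep{dwork}. For the sliced Wasserstein distance, \citet{rakoto} proposed to add Gaussian noise to each one-dimensional projection. Building on the flow of \citet{bonnotte} and \citet{liutkus}, \citet{sebag} turned this mechanism into a sampler with drift
\begin{equation}\label{eq:v}
v(x,\mu)=\int_{\bS}\big(T_\theta(\theta\cdot x)-\theta\cdot x\big)\,\theta\dd\theta .
\end{equation}
Here $T_\theta$ is the increasing map from the smoothed projection of the current law $\mu$ to that of the target $\nu$.

The map $T_\theta$ is built from noisy projections, but \eqref{eq:v} evaluates it at a noiseless one. For this reason $v$ differs, by one Gaussian convolution, from the descent direction of the smoothed distance. The difference looks harmless. The drift vanishes when $\mu=\nu$, it is a gradient in $x$ for each $\mu$, and every slice pushes mass in the direction of optimal transport. This leads to our question:

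\emph{Are the data a stable equilibrium of the private flow, and if not, what can the particles do instead?}

We show that for $d\ge2$ stability fails already for the uniform law on a sphere, and that it fails for a dense set of targets (Theorem~\ref{thm:unstable}). We then show that the particles can imitate an arbitrary smooth dynamical system, for open sets of datasets and initializations (Theorem~\ref{thm:universal}). On the line, or with the convolution restored, distinct data points always form a stable equilibrium (Proposition~\ref{prop:stable}). The instability thus needs both slicing and the mismatch in the smoothing.

\paragraph{Notations.}
We write $\dd\theta$ for the uniform probability on $\bS$, and $\cP(\overline B(0,r))$ for the probability measures on a closed ball, with the weak topology. The density and distribution function of $\mathcal N(0,\sigma^2)$ are $\phi_\sigma$ and $\Phi_\sigma$, and we drop the index when $\sigma=1$. For $x\in(\R^d)^n$ we set $\mu_x=\frac1n\sum_i\delta_{x_i}$. Positive constants $c,C$ may change from line to line.

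\section{Background and Related Work}

\subsection{The Private Sliced Wasserstein Flow}

Fix $\sigma>0$. Let $F_{\mu,\theta}(z)=\int\Phi_\sigma(z-\theta\cdot x)\dd\mu(x)$, and define
\[
T_\theta=F_{\nu,\theta}^{-1}\circ F_{\mu,\theta},\qquad q_\theta=F_{\nu,\theta}',\qquad
\cE(\mu)=\frac12\int_{\bS}\int_\R(T_\theta(z)-z)^2\dd F_{\mu,\theta}(z)\dd\theta .
\]
The loss $\cE$ is half the squared smoothed sliced Wasserstein distance. The flow of \citet[Theorem~1]{sebag} is
\[
\partial_t\mu_t=-\mathrm{div}\big(v(\cdot,\mu_t)\mu_t\big)+\lambda\Delta\mu_t .
\]
(Their statement displays $z-T_\theta^{-1}(z)$ in place of $T_\theta(z)-z$. The two agree to first order in $\mu-\nu$, and our proofs apply to either.) We take $\lambda=0$ throughout, so that $\nu$ is an equilibrium. For a dataset $y\in(\R^d)^n$ and $\nu=\mu_y$, the \emph{particle flow} is
\begin{equation}\label{eq:particles}
\dot x=V(x),\qquad V_i(x)=v(x_i,\mu_x),\quad i=1,\dots,n .
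\end{equation}
The field $V$ is real analytic in $(x,y)$. It has linear growth, since $|T_\theta(z)-z|\le\max_i|x_i|+\max_i|y_i|$.

\subsection{Long-Time Behavior of Sliced Flows}

The convergence results we know of concern $\sigma=0$. \citet{cozzi} prove convergence to a standard Gaussian target. \citet{tanguy} and \citet{vauthier} study critical points and descent properties, and the recent preprint \citet{spurious} constructs smooth, stable critical points other than the target. These are all gradient systems. The target is then Lyapunov stable in the sliced distance, and periodic orbits are impossible. The failures found here are of a different kind. Whether a normalized kernel drift is a Wasserstein gradient has also been examined for drifting models \citep{gretton}. We know of no earlier instability or universality result for a sliced flow.

\subsection{Universal Dynamics}

Arbitrary dynamics have been embedded in models of competing species \citep{smale}, recurrent networks \citep{funahashi}, parabolic equations \citep{polacik,vakulenko} and learning in games \citep{andrade}. From this literature we borrow the plan of letting fast hidden units compute a vector field on a slow manifold. Those models have free coefficients, whereas \eqref{eq:particles} has none. Our main task is to create adjustable one-way couplings from the positions of the data alone.

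\section{Dynamics of the Private Flow}

Section~\ref{sec:lin} linearizes the flow and treats the stable cases. Section~\ref{sec:unstable} exhibits unstable targets, and Section~\ref{sec:universal} states universality.

\subsection{Linearization at the Target}\label{sec:lin}

Let $\nu$ have compact support $S$. Writing $\mu_t=(X_t)_\#\nu$ turns the flow into the equation $\dot X=v(X(\cdot),X_\#\nu)$ in $C(S;\R^d)$. Its right-hand side is smooth, because $T_\theta(z)=F_{\nu,\theta}^{-1}\big(\int\Phi_\sigma(z-\theta\cdot X)\dd\nu\big)$. We differentiate this formula and use $v(\cdot,\nu)\equiv0$. The linearization at $X=\id$ is $\dot u=-A_\nu u$, where
\begin{equation}\label{eq:A}
A_\nu u(x)=\int_{\bS}\frac{\theta}{q_\theta(\theta\cdot x)}\int\phi_\sigma\big(\theta\cdot(x-y)\big)\,\theta\cdot u(y)\dd\nu(y)\dd\theta .
\end{equation}
This operator has a smooth kernel, so it is compact. For $\nu=\mu_y$, its nonzero eigenvalues are those of $-DV(y)$. We call $\nu$ \emph{unstable} if $A_\nu$ has an eigenvalue with negative real part.

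For comparison, let $\bar v$ be the drift \eqref{eq:v} with $T_\theta$ replaced by $T_\theta*\phi_\sigma$.

\begin{proposition}\label{prop:stable}
Let $y_1,\dots,y_n$ be distinct and $\nu=\mu_y$.
\begin{enumerate}
\item[(a)] In every dimension, $\bar v(x_i,\mu_x)=-n\nabla_{x_i}\cE(\mu_x)$, and $y$ is an exponentially stable equilibrium of the particle flow driven by $\bar v$.
\item[(b)] If $d=1$, then $y$ is also an exponentially stable equilibrium of \eqref{eq:particles}.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $Z\sim\mathcal N(0,\sigma^2)$. Coupling $\theta\cdot x_i'+Z$ with $T_\theta(\theta\cdot x_i+Z)$ gives
\[
\cE(\mu_{x'})\le\cE(\mu_x)-\frac1n\sum_i\bar v(x_i,\mu_x)\cdot(x_i'-x_i)+\frac{|x'-x|^2}{2nd}.
\]
Exchanging $x$ and $x'$ and using the continuity of $\bar v$ yields the gradient. Locally in $x$ we have $|\partial_xT_\theta(z)|\le Ce^{C|z|}$, so we may differentiate under the convolution. The Jacobian at $y$ is symmetric, with quadratic form
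\[
-\frac1n\int_{\bS}\int_\R\Big(\sum_i\phi_\sigma(z-\theta\cdot y_i)\,\theta\cdot u_i\Big)^2\frac{\dd z}{q_\theta(z)}\dd\theta .
\]
This is negative for $u\ne0$, as distinct translates of a Gaussian are linearly independent.

(b) By \eqref{eq:A}, $-DV(y)$ is the product of a positive diagonal matrix and the positive definite matrix $(\phi_\sigma(y_i-y_j))_{ij}$. Its eigenvalues are therefore positive.
\end{proof}

Part (a) corrects the first variation in \citet[Proposition~1]{sebag}, which omits the convolution. In expectation, $\bar v$ is obtained by evaluating $T_\theta-\id$ at the noisy projection of the particle. This uses the same privatized projections of the data, so it does not change their privacy cost.

\subsection{Unstable Targets}\label{sec:unstable}

Let $U_R$ be the uniform law on the centered sphere of radius $R$. Spheres are a natural test case, since \citet{sebag} normalize their data to unit norm.

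\begin{theorem}\label{thm:unstable}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] There is $\sigma_d>0$ such that $U_1$ is unstable for all $0<\sigma<\sigma_d$. For every $\sigma>0$ and $0<p\le\frac12$, the law $(1-p)\delta_0+pU_1$ is unstable. In both cases infinitely many eigenvalues have negative real part.
\item[(b)] For every $\sigma>0$, the unstable targets form an open subset of each $\cP(\overline B(0,r))$. They are dense for the $2$-Wasserstein distance among laws on $\R^d$ with finite second moment.
\item[(c)] If $\nu$ is unstable, the flow has a solution $(\mu_t)_{t\le0}$ with $\mu_t\ne\nu$ and $\mu_t\to\nu$ exponentially fast as $t\to-\infty$.
\item[(d)] Let $y_1,y_2,\dots$ be i.i.d.\ from an unstable $\nu$. Almost surely, for all large $n$, the initial configurations from which \eqref{eq:particles} converges to $\frac1n\sum_{i\le n}\delta_{y_i}$ form a Lebesgue null set. The same holds for the Euler scheme with any step $h\in(0,1]$.
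\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
\textbf{(1)} On a sphere, each harmonic of degree $\ell$ gives a plane invariant under $A_\nu$. The trace on this plane is an explicit integral against $1/q_\theta$.
\textbf{(2)} As $\ell\to\infty$, the integral is governed by the complex zeros of $q_\theta$ closest to the support. If these are not purely imaginary, the trace changes sign infinitely often.
\textbf{(3)} The other parts follow from spectral perturbation and invariant manifold theory. The full proof is in Appendix~\ref{app:unstable}.
\end{proof}

The instability is not a finite-sample effect: the proof shows that the escape rate in (d) stays bounded below as $n\to\infty$. By (b), it also occurs for targets with a smooth positive density on the unit ball.

\subsection{Universality}\label{sec:universal}

Theorem~\ref{thm:unstable} leaves open that the flow minimizes some other loss and settles at a biased equilibrium. The next result rules this out in general.

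\begin{theorem}\label{thm:universal}
Let $d\ge2$ and $\sigma,\varepsilon>0$. Let $f$ be a smooth vector field on $\R^m$ and $K\subset\R^m$ a closed ball. There exist $n$, nonempty open sets $\mathcal Y,\mathcal O\subset(\R^d)^n$, a constant $c_0>0$ and an affine map $\pi\colon(\R^d)^n\to\R^m$ with $\pi(\mathcal O)=\operatorname{int}K$, such that the following holds for every dataset $y\in\mathcal Y$.
\begin{enumerate}
\item[(a)] Along every solution of \eqref{eq:particles} started in $\mathcal O$, the point $\xi=\pi(x)$ satisfies $|c_0^{-1}\dot\xi-f(\xi)|\le\varepsilon$ for as long as it stays in $K$.
\item[(b)] The field $V$ is tangent to a manifold that $\pi$ maps diffeomorphically onto $K$. On this manifold $\dot\xi=c_0\tilde f(\xi)$, with $\|\tilde f-f\|_{C^1(K)}\le\varepsilon$.
\end{enumerate}
Up to a shift and a scaling, $\pi$ reads the first coordinate of $m$ of the particles.
\end{theorem}

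\begin{proof}[Proof sketch]
\textbf{(1)} By \eqref{eq:A}, a particle weights each hyperplane through it by the inverse of the smoothed mass there. We place heavy clusters of data near all hyperplanes through the particle except a chosen few, which we call gates. The particle then responds only through its gates.
\textbf{(2)} A gate that passes through a second particle makes the first react to the second, but not conversely. Relays give these one-way links arbitrary gains.
\textbf{(3)} A network of links computes $f$ on a slow manifold. The full proof is in Appendix~\ref{app:universal}.
\end{proof}

\begin{corollary}
Let $d\ge2$ and $\sigma>0$. For an open set of datasets and initializations, $\mu_{x(t)}$ has no limit. For open sets of datasets, \eqref{eq:particles} has a nonconstant periodic orbit, or a suspended horseshoe. For these datasets no functional decreases strictly along all nonstationary solutions.
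\end{corollary}

\begin{proof}
Apply (a) to $f(\xi)=(1-|\xi|^2)\xi+\xi^\perp$ on the disc of radius $2$. For small $\varepsilon$, a path started near the unit circle winds around it forever. If $\mu_{x(t)}$ converged, each particle would converge, by continuity. The second claim follows from (b) and the persistence of hyperbolic sets under $C^1$ perturbations \citep{katok}. The third follows from the existence of periodic orbits.
\end{proof}

Both $A_\nu$ and $V$ depend continuously on the law of $\theta$. Hence the instability of a given target, and Theorem~\ref{thm:universal}, persist when $\dd\theta$ is replaced by sufficiently many presampled directions.

\section{Conclusion}

In dimension at least two, the drift \eqref{eq:v} can repel particles from the data and can sustain arbitrary dynamics. One further convolution makes it a gradient and restores local stability, so we recommend evaluating the transport maps at noisy projections.

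Our results are qualitative, and they concern $\lambda=0$ and exact smoothing. The escape rates in Theorem~\ref{thm:unstable} may be very small, and the datasets in Theorem~\ref{thm:universal} are very large and wide compared with $\sigma$. We make no claim about the experiments of \citet{sebag}. We do not know whether $U_1$ becomes stable for large $\sigma$, or whether the mean-field equation has periodic solutions when $\lambda>0$.

\subsubsection*{Broader Impact Statement}
This work concerns the convergence of a private sampler. It provides no attack on its privacy.

\appendix

\section{Proof of Theorem~\ref{thm:unstable}}\label{app:unstable}

Dividing all lengths by $\sigma$ conjugates the flows, so we take $\sigma=1$ in both appendices. For part (a), let $\nu=(1-p)\delta_0+pU_R$ with $R>0$ and $0<p\le1$.

Let $\omega$ be the law of the first coordinate of $\theta$. Its density on $(-1,1)$ is $c_d(1-b^2)^{(d-3)/2}$. All the $q_\theta$ equal the even entire function
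\[
q(z)=(1-p)\phi(z)+p\int\phi(z-Rb)\dd\omega(b).
\]
The ratio $q/\phi$ is even, nonconstant and of exponential type. By Hadamard's factorization theorem it has zeros, and none is real. The \emph{critical ellipse} is the smallest ellipse with foci $\pm1$ that passes through a zero of $w\mapsto q(Rw)$.

Let $P_k$ be the orthogonal polynomials of $\omega$, normalized by $P_k(1)=1$. Set
\[
h_k(z)=\int\phi(z-Rb)P_k(b)\dd\omega(b),\qquad b_k=\int\frac{h_k(Ra)}{q(Ra)}P_k(a)\dd\omega(a).
\]

\begin{lemma}\label{lem:trace}
For $\ell\ge2$, the operator $A_\nu$ has an invariant plane on which its trace is $p(c_-b_{\ell-1}+c_+b_{\ell+1})$, where $c_-=\ell/(2\ell+d-2)$ and $c_+=1-c_-$.
\end{lemma}

\begin{proof}
Let $Y\ne0$ be a homogeneous harmonic polynomial of degree $\ell$. Put
\[
Y^-=\frac{\nabla Y}{2\ell+d-2},\qquad Y^+(x)=xY(x)-|x|^2Y^-(x).
\]
The components of $Y^\pm$ are harmonic of degree $\ell\pm1$. On the unit sphere, $\theta Y=Y^-+Y^+$ and $\theta\cdot Y^\pm=c_\pm Y$. We use the Funk--Hecke formula: for a spherical harmonic $H$ of degree $k$ and $\xi\in\bS$,
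\[
\int g(\theta\cdot\xi)H(\theta)\dd\theta=H(\xi)\int gP_k\dd\omega .
\]
Define $u^\pm(R\xi)=Y^\pm(\xi)$ and $u^\pm(0)=0$. Applying the formula to the inner integral of \eqref{eq:A} gives
\[
A_\nu u^\pm(x)=pc_\pm\int\frac{h_{\ell\pm1}}{q}(\theta\cdot x)\,\big(Y^-(\theta)+Y^+(\theta)\big)\dd\theta .
\]
This vanishes at $x=0$. By a second application, it is a combination of $u^-$ and $u^+$ in which the coefficient of $u^\pm$ is $pc_\pm b_{\ell\pm1}$.
\end{proof}

\begin{lemma}\label{lem:osc}
Suppose that no zero of $q(Rw)$ on the critical ellipse is purely imaginary. Then the trace in Lemma~\ref{lem:trace} is negative for infinitely many $\ell$.
\end{lemma}

\begin{proof}
We follow Darboux's method and read the asymptotics from the nearest poles.

\emph{Step (1): the functions $h_k$.}
By Rodrigues' formula, $\int gP_k\dd\omega=\beta_k\int g^{(k)}\dd\omega_k$. Here $\beta_k=2^{-k}\Gamma(d/2)/\Gamma(k+d/2)$, and $\omega_k$ is the probability law with density proportional to $(1-b^2)^{k+(d-3)/2}$. Let $\hat\omega_k$ be its characteristic function. Fourier inversion for $\phi$ gives
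\[
h_k(z)=\frac{\beta_k(iR)^k}{2\pi}\int_\R s^ke^{-s^2/2}e^{-isz}\,\hat\omega_k(Rs)\dd s .
\]
On $s>0$ put $s=\sqrt k+t$. Then $(k/e)^{-k/2}s^ke^{-s^2/2}$ is at most $e^{-t^2/2}$ and tends to $e^{-t^2}$. Also $\hat\omega_k(Rs)\to e^{-R^2/4}$, since $\sqrt{2k}\,b$ is asymptotically standard normal under $\omega_k$. The half-line $s<0$ is symmetric. Set $\eta_k=\beta_kR^k(k/e)^{k/2}$. Dominated convergence gives, locally uniformly in $z$,
\begin{equation}\label{eq:hk}
|h_k(z)|\le C\eta_ke^{\sqrt k|\Im z|},\qquad
h_k(z)=\eta_ki^ke^{-i\sqrt kz}\big(ce^{-z^2/4}+o(1)\big)\quad\text{if }\Im z>0 .
\end{equation}
Note that $\eta_{k+2}/\eta_k=O(1/k)$.

\emph{Step (2): residues.}
For $w\notin[-1,1]$, let $Q_k(w)=\int P_k(a)(w-a)^{-1}\dd\omega(a)$, and let $\rho(w)=w+\sqrt{w^2-1}$ with $|\rho|>1$. The classical asymptotics of Jacobi functions of the second kind \citep[\S8.71]{szego} state that
\begin{equation}\label{eq:Qk}
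Q_k(w)=k^{1-d/2}\rho(w)^{-k}\big(G(w)+o(1)\big)
\end{equation}
locally uniformly, with $G$ holomorphic and nowhere zero. By Cauchy's formula,
\[
b_k=\frac1{2\pi i}\oint\frac{Q_k(w)h_k(Rw)}{q(Rw)}\dd w
\]
on a thin ellipse around $[-1,1]$. The critical ellipse is a level set $|\rho|=\rho_0$. Move the contour to $|\rho|=\rho_1>\rho_0$, crossing only the zeros on the critical ellipse. The integral over the new contour is $O(\eta_k\rho_1^{-k}e^{C\sqrt k})$.

Let $w$ be a crossed zero, with $\Im w>0$ and multiplicity $j$. By \eqref{eq:hk} and \eqref{eq:Qk}, its residue is
\[
\eta_kk^{j-d/2}\,i^k\rho(w)^{-k}e^{-i\sqrt kRw}\big(C_w+o(1)\big),\qquad C_w\ne0 ,
\]
the leading term being the one in which all $j-1$ derivatives fall on $\rho^{-k}$. The integrand is odd and commutes with conjugation. Hence the residue at $-w$ is the same, and the residues at $\pm\bar w$ are its conjugate.

The zeros with the largest $|\Im w|$ therefore dominate. By hypothesis these are exactly four points $\pm w_*,\pm\bar w_*$, with $w_*$ in the open first quadrant. If $j$ is their multiplicity, then for some constant $\psi_0$,
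\[
b_k=E_k\Big(\cos\big(k\psi-\sqrt kR\Re w_*+\psi_0\big)+o(1)\Big),\qquad
E_k=c\,\eta_kk^{j-d/2}\rho_0^{-k}e^{\sqrt kR\Im w_*},
\]
where $\psi=\frac\pi2-\arg\rho(w_*)\in(0,\frac\pi2)$.

\emph{Step (3): the sign.}
The increments of the phase tend to $\psi$. So the phase lies in $[\frac{3\pi}4,\frac{5\pi}4]$ modulo $2\pi$ for infinitely many $k$. For large such $k$ we have $b_k\le-E_k/2$, while $|b_{k+2}|\le2E_{k+2}=o(E_k)$. Since $c_\pm\to\frac12$, the trace is negative for $\ell=k+1$.
\end{proof}

\paragraph{Proof of (a).}
A negative trace gives an eigenvalue with negative real part. Planes whose degrees differ by at least $3$ are orthogonal, and nonzero eigenvalues have finite multiplicity. So it suffices to check the hypothesis of Lemma~\ref{lem:osc}. If $p\le\frac12$, then for all $R>0$ and real $s$,
\[
\frac q\phi(is)=1-p+p\int\cos(sRb)\,e^{-R^2b^2/2}\dd\omega(b)>1-2p\ge0 .
\]

Now let $p=1$ and $R\to\infty$. The substitution $t=R(1-b)$ shows that, locally uniformly in $\zeta\in\mathbb C$,
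\[
R^{(d-1)/2}q(R+\zeta)\longrightarrow c\,\phi(\zeta)\int_0^\infty e^{-\zeta t}\,t^{(d-3)/2}e^{-t^2/2}\dd t .
\]
The integral is entire of order at most $2$. If it had no zero, it would be the exponential of a polynomial of degree at most $2$. It would then be the Laplace transform of a Gaussian or of a point mass, which it is not. By Hurwitz's theorem, $q(Rw)$ has a zero at $w=1+O(1/R)$. Thus the critical ellipse shrinks to $[-1,1]$.

It remains to exclude zeros $w=is$ with $|s|\le\frac14$. In the integral defining $q(iRs)$, replace the segment $[-\frac12,\frac12]$ by the other three sides of the rectangle with vertices $\pm\frac12$ and $\pm\frac12+is$. Outside the new horizontal side we have $\Re(b-is)^2\ge\frac3{16}$, so those parts are exponentially small. On the horizontal side, $R\phi(R(b-is))$ is an approximate identity. Hence $Rq(iRs)\to c_d(1+s^2)^{(d-3)/2}>0$, uniformly in $|s|\le\frac14$.

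\paragraph{Proof of (b).}
Let $\nu\in\cP(\overline B(0,r))$. An eigenfunction with nonzero eigenvalue extends smoothly by \eqref{eq:A}. So $A_\nu$ has the same nonzero eigenvalues on $C^1(\overline B(0,r);\R^d)$, where it is also compact. If $\nu_n\to\nu$ in $\cP(\overline B(0,r))$, then the kernels converge with all derivatives, and $\nu_n\to\nu$ uniformly on bounded sets of Lipschitz functions. Thus $A_{\nu_n}\to A_\nu$ in operator norm on $C^1$. Every nonzero eigenvalue of $A_\nu$ is then a limit of eigenvalues of $A_{\nu_n}$. This proves openness.

For density, let $\nu$ be compactly supported and let $\nu_*$ be unstable. Put
\[
\nu_L=(1-L^{-3})\,\nu+L^{-3}\,\nu_*(\cdot-Le_1).
\]
Its squared $2$-Wasserstein distance to $\nu$ is $O(1/L)$. The $\theta$-integrand of \eqref{eq:A} is $\theta$ times a weighted average of $\theta\cdot u$. When $|\theta\cdot e_1|\ge L^{-1/2}$, a point of one component gives the other component weight $O(L^3e^{-cL})$. The remaining directions have measure $o(1)$. Hence $A_{\nu_L}\to A_\nu\oplus A_{\nu_*}$ in operator norm, on continuous fields over the disjoint union of the supports. So $\nu_L$ is unstable for large $L$.

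\paragraph{Proof of (c).}
Choose $\gamma>0$ such that $-A_\nu$ has spectrum to the right of the line $\Re z=\gamma$ and none on it. The strong unstable manifold theorem \citep{hps} gives a nonconstant solution with $\|X_t-\id\|_\infty=O(e^{\gamma t})$ as $t\to-\infty$. If $(X_t)_\#\nu=\nu$ at some time, then $X_t$ would be an equilibrium, contrary to uniqueness.

\paragraph{Proof of (d).}
By (b), almost surely $DV(y)$ has an eigenvalue with positive real part for all large $n$. We conclude as in \citet{lee}. Let $\Psi$ be the time-one map of \eqref{eq:particles}, or the map $\id+hV$. Then $D\Psi(y)$ has an eigenvalue of modulus greater than $1$. It is also invertible. For the Euler map, this holds because \eqref{eq:A} bounds $DV(y)$ by $\int|\theta\cdot e_1|\dd\theta<1$ in the norm $\max_i|u_i|$.

By the center-stable manifold theorem \citep[Theorem~III.7]{shub}, the points whose forward orbit stays near $y$ lie in a submanifold of positive codimension. The map $\Psi$ is analytic and its Jacobian determinant is not identically zero, so preimages of null sets are null. Hence the points attracted to $y$, or to one of its permutations, form a null set. Finally, if $\mu_x\to\mu_y$ along an orbit, then $V(x)\to0$, so $x$ converges to a single permutation of $y$. \qed

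\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

After translating $K$ away from the origin and cutting off $f$, we may assume $f(0)=0$. Unless stated otherwise, limits of vector fields are locally uniform with all derivatives.

We use the following form of Fenichel's theorem \citep{fen71,fen79}. Let a smooth field $G$ vanish on a smooth graph over a neighborhood of a closed ball. Suppose that along the graph, the number of eigenvalues of $DG$ with negative real part equals the codimension. Then for each $r\ge1$, every field that is $C^{r+1}$-close to $G$ is tangent to a $C^r$ graph over the ball. This graph can be chosen to depend continuously on the field in $C^r$, to be the original graph for $G$, and to be jointly $C^r$ along smooth families.

\subsection{Gate Fields Are Universal}

Given distinct points $y_1,\dots,y_I\in\R^d$, a \emph{gate field} on $(\R^d)^I$ is a finite sum
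\begin{equation}\label{eq:gate}
F_i(u)=-\sum_{k:\,i_k=i}c_k\,\theta_k\,\sech(\theta_k\cdot u_i-s_k)\sum_{j=1}^Ie^{-(\theta_k\cdot(y_i-y_j))^2/2}\,\theta_k\cdot u_j ,
\end{equation}
with $c_k>0$, $s_k\in\R$ and $\theta_k\in\bS$. It is \emph{generic} if the $c_k$ are rational, no two $\theta_k$ are parallel, and $\theta_k\cdot(y_i-y_j)\ne0$ for $i\ne j$. Every gate field is a limit of generic ones. We write $\xi=(u_a\cdot e_1)_{a\le m}$, and $F_\xi$ for the corresponding components of $F$.

\begin{lemma}\label{lem:circuit}
There are a generic gate field $F$, a number $\eta>0$ and a smooth function $L$ with the following properties. The tube $\cT=\{u:\xi\in K,\ L(u)\le1\}$ is compact, $L$ vanishes on a graph over $K$, and:
\begin{enumerate}
\item[(i)] $F\cdot\nabla L<0$ on $\cT\cap\{L=1\}$, and $|\eta^{-1}F_\xi(u)-f(\xi)|<\varepsilon$ on $\cT$;
\item[(ii)] every field that is $C^2$-close to $F$ on a large ball is tangent to a graph over $K$ on which $\dot\xi=\eta\tilde f(\xi)$, with $\|\tilde f-f\|_{C^1(K)}\le\varepsilon$.
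\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step (1): available terms.}
Fix distinct nodes $z_1,\dots,z_I$ in the plane spanned by $e_1,e_2$. Consider two kinds of contributions to $\dot u_i$:
\begin{equation}\label{eq:terms}
-w(\theta\cdot u_i)\,(\theta\cdot u_i)\,\theta,\qquad\qquad -w(\theta\cdot u_i)\,\big(\theta\cdot(u_i+u_j)\big)\,\theta .
\end{equation}
In the first, $\theta$ is arbitrary. In the second, $j\ne i$, and $\theta$ lies in the plane and is orthogonal to $z_i-z_j$. The weight is $w(s)=c(1+\kappa\cos(s+\gamma))$, with $c>0$ and $|\kappa|\le\frac13$.

Any finite sum of such terms is a limit of gate fields. To see this, perturb the nodes and directions so that no three nodes are collinear and no direction of the first kind is orthogonal to any $z_i-z_j$. Take $y_i=tz_i$ with $t\to\infty$, which removes the unwanted Gaussian factors in \eqref{eq:gate}. Finally, $w$ is the convolution of $\sech$ with the positive function $\frac c\pi(1+\kappa\cosh(\frac\pi2)\cos(\cdot+\gamma))$, and we approximate this convolution by Riemann sums.

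\emph{Step (2): links with arbitrary gain.}
We use \emph{main nodes}, with distinct first coordinates, and \emph{relays}. Terms of the first kind with $w=1$ damp the coordinates $2,\dots,d$ of $u_i$ at main nodes, and the coordinates $3,\dots,d$ at relays. At a main node write $a_i=u_i\cdot e_1$.

To link a main node $j$ to another main node $i$ with gain $g\in\R$, place a new relay at $z_l=z_i+te_2$. For generic $t$, the planar unit normal $\theta'$ to $z_l-z_j$ has two nonzero coordinates. Let $r$ be the planar vector with $r\cdot e_1=-g$ and $r\cdot\theta'=-e_1\cdot\theta'$, and let $\theta''$ be a planar unit normal to $r$. Since $r\cdot\theta'\ne0$, the vectors $\theta'$ and $\theta''$ are independent. Give the relay the terms
\[
-\big(\theta'\cdot(u_l+u_j)\big)\theta'-(\theta''\cdot u_l)\theta''.
\]
When $u_j=a_je_1$, its equilibrium is $u_l=a_jr$, and its Jacobian in $u_l$ is negative definite. Give node $i$ the term $-c\,(e_1\cdot(u_i+u_l))e_1$. At the equilibrium of the relay, this adds $c(ga_j-a_i)$ to $\dot a_i$.

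\emph{Step (3): the network.}
The first $m$ main nodes are inputs and carry $\xi$. The other $J$ are hidden. A hidden node has parameters $\ell\in\R^m$, $\gamma$ and $\kappa$. It receives a link from each input $j$, with $c=1/m$ and $g=2m\ell_j$. It also has a term of the first kind with $\theta=e_1$ and $c=1$. With its relays at equilibrium, it obeys
\[
\dot a=2\,\ell\cdot\xi-\big(2+\kappa\cos(a+\gamma)\big)a .
\]
For $\xi$ near $K$ and small $\kappa$, this has the exponentially stable equilibrium
\[
a(\xi)=\ell\cdot\xi-\tfrac\kappa2(\ell\cdot\xi)\cos(\ell\cdot\xi+\gamma)+O(\kappa^2).
\]
The $C^1(K)$-closed span of these functions contains $(\ell\cdot\xi)\cos(\ell\cdot\xi+\gamma)$ for all $\ell,\gamma$. Replacing $\ell$ by $t\ell$ and differentiating at $t=0$ shows that it contains $(\ell\cdot\xi)^j$ for all $j\ge1$. So it contains all polynomials vanishing at $0$, and hence the components of $\xi+f(\xi)$. Choose hidden nodes and vectors $g_j\in\R^m$ such that
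\[
f_1(\xi):=\frac1J\sum_{j\text{ hidden}}g_j\,a_j(\xi)-\xi\qquad\text{satisfies}\qquad\|f_1-f\|_{C^1(K)}\le\varepsilon/2 .
\]
Link each hidden node $j$ back to the inputs, with the entries of $g_j$ as gains and with $c=\eta/J$.

\emph{Step (4): reduction.}
The resulting field is $G_0+\eta G_1$, where $G_0$ does not move $\xi$ and $G_1$ moves only $\xi$. Write $u=(\xi,u')$. The field $G_0$ vanishes on a graph $u'=H(\xi)$, on which $(G_1)_\xi=f_1$. Order the nodes as inputs, their outgoing relays, hidden nodes, and their outgoing relays. On the graph, the Jacobian $\Gamma(\xi)$ of $G_0$ in $u'$ is then block triangular with negative definite diagonal blocks.

Let $P(\xi)\succ0$ solve $\Gamma^\top P+P\Gamma=-\id$, and set $L=t^{-2}(u'-H)^\top P(u'-H)$. For small $t$ we have $G_0\cdot\nabla L<0$ on $\cT\cap\{L=1\}$, and $|(G_1)_\xi-f_1|\le\varepsilon/4$ on $\cT$. For small $\eta$, every field within $2\eta^2$ of $G_0+\eta G_1$ in $C^2$, on a large ball, then satisfies (i). By Fenichel's theorem, such a field is tangent to a graph $C^1$-close to $H$, on which $\dot\xi=\eta(f_1+o(1))$ in $C^1$ as $\eta\to0$. By Step (1), we can choose a generic gate field $F$ within $\eta^2$ of $G_0+\eta G_1$.
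\end{proof}

\subsection{Building the Gates from Data}

Fix $F$ as in Lemma~\ref{lem:circuit}. For each gate $k$, choose an orthonormal basis $(e_{k,a})_{a<d}$ of $\theta_k^\perp$ such that $e_{k,a}\cdot\theta_l\ne0$ for $l\ne k$. The \emph{posts} of gate $k$ are the $4(d-1)$ vectors
\[
b=\pm\theta_k\pm De_{k,a}.
\]
Here $D$ is fixed so large that $|\theta_l\cdot b|>1$ for $l\ne k$.

Near $\theta_k$ write $\theta=\sqrt{1-|t|^2}\,\theta_k+\sum_at_ae_{k,a}$. Fix small disjoint open caps around the points $\pm\theta_k$ on which
\begin{equation}\label{eq:beta}
\tfrac12\le\beta(\theta):=\min_{b\text{ post of }k}|\theta\cdot b|\le1-D|t|_\infty .
\end{equation}
For $\theta$ outside the caps, there is $b\perp\theta$ with $|\theta_l\cdot b|>1$ for all $l$. By compactness, finitely many such \emph{blockers} $b$ ensure that $\min_b|\theta\cdot b|\le\frac12$ outside the caps. All posts and blockers are distinct and nonzero.

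For large $M$, define the heavy points
\[
B_b=y_{i_k}+\frac{s_k\theta_k}M+Mb\quad(b\text{ a post of gate }k),\qquad B_b=Mb\quad(b\text{ a blocker}).
\]
Their masses are $n_b=n_0/c_k$ for posts of gate $k$ and $n_b=1$ for blockers, with $n_0$ chosen to make these integers. For $x\in(\R^d)^I$, put
\begin{gather*}
Q_\theta(z)=\sum_bn_b\,\phi(z-\theta\cdot B_b),\qquad
N_\theta(z)=\sum_{j\le I}\big[\Phi(z-\theta\cdot x_j)-\Phi(z-\theta\cdot y_j)\big],\\
W_i(x)=\int\frac{N_\theta}{Q_\theta}(\theta\cdot x_i)\,\theta\dd\theta .
\end{gather*}
From now on $x_i=y_i+u_i/M$ for $i\le I$, with $u$ in a fixed large ball.

\begin{lemma}\label{lem:laplace}
There is a constant $c>0$ such that, with $\Lambda_M=cM^{1-2d}e^{M^2/2}$, we have $\Lambda_M^{-1}W\to F$ as functions of $u$ when $M\to\infty$.
\end{lemma}

\begin{proof}
The function $MN_\theta(\theta\cdot x_i)$ is bounded together with its $u$-derivatives. It converges to $-\sum_j\phi(\theta\cdot(y_i-y_j))\,\theta\cdot u_j$, uniformly in $\theta$. Since $|x_i-B_b|\le CM$, each $u$-derivative of $1/Q_\theta(\theta\cdot x_i)$ is bounded by $C/Q_\theta(\theta\cdot x_i)$. It therefore suffices to prove pointwise convergence with a domination that is uniform in $u$.

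Outside the caps, $1/Q_\theta(\theta\cdot x_i)\le Ce^{M^2/8+CM}$, which is negligible. Opposite caps contribute equally. In the cap around $\theta_k$, substitute $t=\tau/M^2$, which gives a factor $M^{2-2d}$. Put $\zeta=\theta\cdot(x_i-y_{i_k}-s_k\theta_k/M)$, a bounded quantity. Keeping only a pair of opposite posts that attain \eqref{eq:beta}, we get
\[
Q_\theta(\theta\cdot x_i)\ge c\,\phi(M\beta)\cosh(M\beta\zeta)\ge c\,\phi(M)\,e^{D|\tau|_\infty/2}\cosh(M\zeta/2).
\]
This is the required domination of $\phi(M)/Q_\theta$.

Fix $\tau$. If $i\ne i_k$, then $\zeta$ has a nonzero limit, so $\phi(M)/Q_\theta\to0$. If $i=i_k$, then the post $b=\iota\theta_k+\iota'De_{k,a}$, with signs $\iota,\iota'$, satisfies
\[
\theta\cdot(B_b-x_i)=\iota M+\frac{\iota'D\tau_a+s_k-\theta_k\cdot u_i}M+O(M^{-3}).
\]
All other heavy points have $|\theta_k\cdot b|>1$ and contribute $o(\phi(M))$. Summing over the posts,
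\[
\frac{Q_\theta(\theta\cdot x_i)}{\phi(M)}\longrightarrow\frac{4n_0}{c_k}\cosh(\theta_k\cdot u_i-s_k)\sum_a\cosh(D\tau_a).
\]
Integrating the reciprocal over $\tau\in\R^{d-1}$ gives the $k$th term of \eqref{eq:gate}, up to a positive constant independent of $k$.
\end{proof}

Let $1/\delta$ be a large integer. The dataset consists of one copy of each $y_i$ and $n_b/\delta$ copies of each $B_b$. The particles are the $I$ \emph{light} particles $x_i$ and, for each $b$, a cluster of $n_b/\delta$ \emph{heavy} particles $B_b+\chi_{b,p}$. Giving every point mass $\delta$ does not change $T_\theta$. Hence
\begin{equation}\label{eq:T}
\int_z^{T_\theta(z)}\Big(Q_\theta(s)+\delta\sum_{j\le I}\phi(s-\theta\cdot y_j)\Big)\dd s
=\Delta_\theta(z):=\delta N_\theta(z)+\sum_b\Delta_{\theta,b}(z-\theta\cdot B_b),
\end{equation}
where $\Delta_{\theta,b}(\zeta)=\delta\sum_p[\Phi(\zeta-\theta\cdot\chi_{b,p})-\Phi(\zeta)]$. We set $\pi(x)=\xi$ and $c_0=\eta\delta M\Lambda_M$. Below, $o(1)$ denotes a quantity that becomes small when $M$ is taken large and then $\delta$ small. Constants are independent of $M$ and $\delta$ unless indexed by $M$.

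\subsection{The Invariant Manifold: Part (b)}

Coincident particles have equal velocities. So the set where $\chi_{b,p}=\chi_b$ for all $p$ is invariant, whatever the dataset. On this set, \eqref{eq:T} defines a field that is smooth in $(x,\chi,\delta)$ near $\chi=0$, $\delta=0$. It vanishes when $\chi=0$ and $\delta=0$, and to first order in $(\chi,\delta)$ it is
\[
\dot\chi=-A\chi+\delta\,\widetilde W(x),\qquad\dot x=-\widetilde A(x)\chi+\delta\,W(x).
\]
Here $A$ and $\widetilde A(x)$ are the operator \eqref{eq:A} of the normalized heavy measure, evaluated at the points $B_b$ and $x_i$ respectively. Similarly, $\widetilde W_b=\int(N_\theta/Q_\theta)(\theta\cdot B_b)\,\theta\dd\theta$.

For almost every $\theta$, the projections of the $B_b$ move infinitely far apart as $M\to\infty$. Hence $A\to\id/d$. Both $\widetilde A$ and $\widetilde W$ are bounded together with their $u$-derivatives, uniformly in $M$. For $\widetilde A$ this follows from $|x_i-B_b|\le CM$, and for $\widetilde W$ from $Q_\theta(\theta\cdot B_b)\ge\phi(0)$.

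Fenichel's theorem gives an invariant graph $\chi=\delta A^{-1}\widetilde W+O_M(\delta^2)$. By Lemma~\ref{lem:laplace}, on this graph
\[
\dot u=\delta M\big(W-\widetilde AA^{-1}\widetilde W+O_M(\delta)\big)=\delta M\Lambda_M\big(F(u)+o(1)\big)\qquad\text{in }C^2 .
\]
Once $M$ and $\delta$ are fixed, the graph depends continuously on the field, so the estimate persists for all nearby datasets. Lemma~\ref{lem:circuit}(ii) now gives (b).

\subsection{An Open Set of Initializations: Part (a)}

We now let the clusters split. Let $\bar\chi_b$ be the mean of the $\chi_{b,p}$, and let $\Sigma_b=\sum_p(\chi_{b,p}-\bar\chi_b)(\chi_{b,p}-\bar\chi_b)^\top$. For a small $\varrho>0$, fixed before $M$, consider the compact set
\[
\mathcal C=\big\{u\in\cT,\ \ |\bar\chi_b|\le\delta\text{ and }\tr\Sigma_b\le\varrho^2\text{ for all }b\big\}.
\]
Let $\mathcal O$ be its interior. On $\mathcal C$ we have $|\chi_{b,p}|\le\varrho+\delta\le1$ and $\sum_p\chi_{b,p}\chi_{b,p}^\top=\Sigma_b+O(\delta)$. Taylor's formula gives, in $C^2(\R)$,
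\begin{equation}\label{eq:taylor}
\Delta_{\theta,b}(\zeta)=-\phi(\zeta)\Big(n_b\,\theta\cdot\bar\chi_b+\frac\delta2\,\zeta\,\theta^\top\Sigma_b\theta\Big)+\delta\,O(\varrho^3+\delta).
\end{equation}
It also bounds $\Delta_{\theta,b}$ and its first two derivatives by $C\delta e^{2|\zeta|}\phi(\zeta)$.

\emph{Heavy particles.}
Let $z=\theta\cdot B_b+\zeta$ with $|\zeta|\le1$. Then $Q_\theta(z)\ge\phi(1)$, and $\Delta_\theta=O(\delta)$ in $C^2$. By \eqref{eq:T}, $T_\theta-\id=\Delta_\theta/Q_\theta+O(\delta^2)$ in $C^1$, and this is $O(\delta)$ for every $\theta$. Outside a set of directions of measure $o(1)$, all other clusters and all light points project at distance at least $\sqrt M$ from $\theta\cdot B_b$. They then contribute $o(1)$ to $Q_\theta$ and $\delta\,o(1)$ to $\Delta_\theta$. We insert \eqref{eq:taylor} and use
\[
\int(\theta^\top\Sigma\theta)\,\theta\theta^\top\dd\theta=\frac{(\tr\Sigma)\id+2\Sigma}{d(d+2)} .
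\]
This gives, in $C^1$ on $|\chi|\le1$,
\[
v(B_b+\chi,\mu)=-\frac{\bar\chi_b}d-\delta\,\frac{(\tr\Sigma_b)\id+2\Sigma_b}{2n_bd(d+2)}\,\chi+\delta\big(O(\varrho^3)+o(1)\big).
\]
Take $\varrho$ small. If $|\bar\chi_b|=\delta$, averaging over the cluster shows that $|\bar\chi_b|$ has negative derivative. If $\tr\Sigma_b=\varrho^2$, then $\nabla v\preceq-c\delta\varrho^2\id$ on $|\chi|\le1$. The cluster therefore contracts, and $\tr\Sigma_b$ has negative derivative.

\emph{Light particles.}
At $z=\theta\cdot x_i$ we have $|z-\theta\cdot B_b|\le CM$. So the heavy part of $\Delta_\theta(z)$ is at most $\delta e^{CM}Q_\theta(z)$ in absolute value. By \eqref{eq:T},
\[
\dot x_i=\delta\big(W_i+O(e^{CM})\big)+O_M(\delta^2).
\]
Since $e^{CM}=o(\Lambda_M)$, Lemma~\ref{lem:laplace} gives $\dot u=\delta M\Lambda_M(F(u)+o(1))$, uniformly on $\mathcal C$. By Lemma~\ref{lem:circuit}(i), $L$ has negative derivative where $L=1$, and $|c_0^{-1}\dot\xi-f(\xi)|<\varepsilon$ on $\mathcal C$.

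A solution can therefore leave $\mathcal C$ only when $\xi$ leaves $K$. All the inequalities are strict on compact sets, so they persist for datasets in a neighborhood $\mathcal Y$ of the one constructed. This proves (a). \qed

\end{document}
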